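# The Exact Worst-Case Breakdown Point of a Leverage-Attenuated Generalized *M*-Estimator with Vanishing Ridge Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

ATLAS-Ridge is computed by repeatedly reweighting an *MM* fit, with leverage weights from the reweighted minimum covariance determinant (MCD). Its published breakdown guarantee, about 1/4, requires a positive ridge constant, although its selection rule can return zero. This paper removes that restriction and shows how far the guarantee can be improved. The setting is regression without intercept on $p$ regressors, for samples in general position, with chi-squared MCD reweighting based on the asymptotic consistency factor. For every ridge constant $k\ge0$, the breakdown point is at least $\min\{1/2,\varepsilon_p\}-p/n$, where $\varepsilon_p$ is explicit and $\varepsilon_p\sim2.53\,p^{-1/2}$. When $\varepsilon_p<1/2$ and the MCD is computed exactly, $\varepsilon_p$ is the limiting worst-case breakdown point, both at $k=0$ and under cross-validation with leverage-attenuated reference weights. For Gaussian regressors with $p\to\infty$ and $n\ge p^5$, the breakdown point of the same two estimators has exact order $(\log p/p)^{1/2}$, provided the MCD concentration steps have converged. The cause is an implosion of the reweighted MCD. Any reweighting rule that keeps half of the sample raises the guarantee to $1/2-p/n$ in every dimension.

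**Keywords:** breakdown point; elemental fit; generalized *M*-estimation; iteratively reweighted least squares; minimum covariance determinant; ridge regression

## 1. Introduction

Junaid et al. [1] propose ATLAS-Ridge for regression with collinear and contaminated data. The estimator starts from an *MM* fit and iterates a weighted ridge step, using redescending weights whose width shrinks with the robust distance of the regressors. Their Proposition 2 bounds the iterates by a quantity of order $k^{-1/2}$, where $k>0$ is the ridge constant. It reports a breakdown point of about 1/4 and identifies the scatter estimate as the limiting component. The case $k=0$ is left open, although zero belongs to the tuning grid and is the value reported for one of the four applications.

Existing theory does not settle this case. One-step generalized *M*-estimators inherit the breakdown point of their start [2,3], but those arguments do not control an unlimited number of steps. Results for global minimizers of a bounded loss compare objective values, and the tolerated contamination depends on the loss and the data [4,5]. The corresponding argument for *MM*-estimators requires the final loss to be dominated by the loss defining the scale [6], which fails for strongly attenuated observations.

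Reweighting a scatter estimate is commonly taken to preserve its breakdown point [7], on the authority of Lopuhaä and Rousseeuw [8]. Their theorem assumes that the retained ellipsoid covers about half of the sample. The chi-squared cutoff with the asymptotic consistency factor [7,9] does not enforce this. Contamination at the center is a classical threat to *M*-estimators of scatter in high dimension [10,11], and that idea is used below against the reweighting step.

Three questions therefore remain. First, can the iteration itself carry a bounded start to infinity? Second, what replaces 1/4 when the penalty may vanish? Third, does the answer reflect only contrived designs?

This paper (i) proves that reweighted least squares with bounded weighted squared residuals stays bounded as long as $p$ linearly independent observations keep weights bounded away from zero on bounded sets, whatever the other observations are; (ii) derives from this a guarantee for all $k\ge0$, and constructs samples that attain it asymptotically whenever it is below 1/2; and (iii) finds the exact order of the breakdown point for Gaussian regressors as $p\to\infty$ with $n\ge p^5$.

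Section 2 specifies the estimator. Sections 3, 4 and 5 answer the three questions in turn, and Section 6 concludes.

## 2. Model and Contamination Framework

### 2.1. The Estimator

The data are $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, with residuals $r_i(b)=y_i-x_i^\top b$. There is no intercept, and any standardization is regarded as fixed. For an index set $A$, let $\mu_A$ and $S_A$ be the mean and covariance, with divisor $|A|$, of the corresponding rows, and put
$$d_A(x)^2=(x-\mu_A)^\top S_A^{-1}(x-\mu_A).$$
The procedure of [1] has four steps.

*Step 1 (scale and start).* Let $\rho_j(u)=1-\{1-(u/a_j)^2\}_+^3$ for $j=0,1$, with $a_0\le a_1$. The scale is $\hat\sigma=\min_b s(b)$, where $s(b)$ solves $\sum_i\rho_0(r_i(b)/s)=n/2$. The start $b_0$ is any vector satisfying
$$\sum_i\rho_1'(r_i(b_0)/\hat\sigma)\,x_i=0,\qquad \sum_i\rho_1(r_i(b_0)/\hat\sigma)\le n/2. \tag{1}$$
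The *MM*-estimator [6] satisfies Equation (1).

*Step 2 (leverage).* An algorithm returns an index set $H$ of size $h=\lceil3n/4\rceil$. The exact MCD minimizes $\det S_H$. Reweighting retains
$$K=\{i:d_H(x_i)^2\le Q\},\qquad Q=\frac{0.75\,\chi^2_{p,0.975}}{P(\chi^2_{p+2}\le\chi^2_{p,0.75})}>p, \tag{2}$$
as in [7,9]. With constants $c'\ge1$ and $\gamma\ge1$, the attenuation factors are
$$\omega_i=\min\bigl\{1,\ (c'\chi^2_{p,0.975}/d_K(x_i)^2)^{\gamma/2}\bigr\}.$$

*Step 3 (iteration).* The loss parameters $\hat c\in[c_-,c_+]\subset(0,\infty)$ and $\hat q\in[2,4]$ may depend on the data in any way, which covers the calibration of [1]. With
$$w_i(b)=\exp\bigl[-\{|r_i(b)|/(\hat\sigma\hat c\,\omega_i)\}^{\hat q}\bigr],$$
the iteration is
$$b_{t+1}=\arg\min_b\Bigl\{\sum_i w_i(b_t)\,r_i(b)^2+k\|b\|^2\Bigr\}. \tag{3}$$
The output $\hat\beta_k$ is any iterate with $t\ge1$, or any limit point of the iterates.

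*Step 4 (selection).* Over a fixed finite grid containing zero, $\hat k$ minimizes
$$\frac{n^{-1}\sum_i w_i(b_0)\,r_i(\hat\beta_k)^2}{\{1-df(k)/n\}^2}, \tag{4}$$
where $df(k)\in[0,p]$ is the trace of the weighted ridge hat matrix. The reference weights of [1] are read here as $w_i(b_0)$, since they are described there as downweighting both outliers and high-leverage points.

### 2.2. Breakdown

The breakdown point $\varepsilon_n^*$ is the smallest fraction $m/n$ such that replacing $m$ observations can make the estimator arbitrarily large or undefined [12]. Observations that are not replaced are called clean.

**Assumption 1** (General position). *In the original sample, any $p$ rows are linearly independent, any $p+1$ rows are affinely independent, and no vector $b$ fits $p+1$ observations exactly.*

The results are expressed through
$$\varepsilon_p=\tfrac34\,(1-p/Q). \tag{5}$$

## 3. A Confinement Bound for Reweighted Least Squares

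### 3.1. Elemental Fits

A weighted least squares fit is an average of exact fits to $p$ observations, a fact that goes back to Jacobi [13]. Second moments of this averaging distribution appear in work on the jackknife [14] and on volume sampling [15]. The following version needs no general position.

**Lemma 1.** *Let $U$ be a matrix with $p$ columns, $z$ a response vector, and $W$ a nonnegative diagonal matrix with $M=U^\top WU$ nonsingular. For each set $J$ of $p$ rows with $\det U_J\ne0$, put*
$$b_J=U_J^{-1}z_J,\qquad \pi_J=\det(W_J)\det(U_J)^2/\det M.$$
*Then $\sum_J\pi_J=1$ and $\sum_J\pi_Jb_J=M^{-1}U^\top Wz$. Moreover, for every $b$, with $r=z-Ub$,*
$$\sum_J\pi_J\|b_J-b\|^2\le(r^\top Wr)\operatorname{tr}M^{-1}. \tag{6}$$

**Proof.** The Cauchy–Binet formula gives $\sum_J\pi_J=1$. Let $V$ be $U$ with column $l$ replaced by $r$. By Cramer's rule, $\det(U_J)(b_J-b)_l=\det V_J$. Hence
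$$\sum_J\pi_J(b_J-b)_l=\frac{\det(U^\top WV)}{\det M}=(M^{-1}U^\top Wr)_l,$$
which is the second identity. Adding the nonnegative terms for singular $U_J$ and applying Cauchy–Binet again gives
$$\sum_J\pi_J(b_J-b)_l^2\le\frac{\det(V^\top WV)}{\det M}\le(r^\top Wr)(M^{-1})_{ll}.$$
The last step bounds a Gram determinant by one diagonal entry times the complementary minor. Summing over $l$ proves Equation (6). □

### 3.2. An Invariant Ball

**Theorem 1** (Confinement). *Let $b_{t+1}$ minimize $\sum_iw_{it}r_i(b)^2+k_t\|b\|^2$, where $w_{it}\ge0$ and $k_t\ge0$. Suppose that, for all $t$:*

*(a) $w_{it}\,r_i(b_t)^2\le B$ for every $i$;*

*(b) $w_{it}\ge\ell(\|b_t\|)$ for $i\in I$, where $\ell$ is positive and nonincreasing, and $I$ is a set of $p$ rows with $\|X_I^{-1}\|_{\rm op}\le L$.*

*If $\|b_0\|\le R_0$, then $\sup_t\|b_t\|$ is bounded by a constant depending only on $n,p,B,L,\ell$ and $R_0$.*

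**Proof.** Represent the penalty by $p$ additional observations $(e_l,0)$ with weight $k_t$. The augmented data have at most $N=\binom{n+p}{p}$ elemental fits $b_J$, and these do not depend on $t$.

Suppose $\|b_t\|\le R$. Then $r^\top Wr\le nB+k_tR^2$ and $M\succeq\{\ell(R)/L^2+k_t\}I_p$. Equation (6) gives
$$\sum_J\pi_J\|b_J-b_t\|^2\le F(R):=p\{nBL^2/\ell(R)+R^2\}.$$

Define $R_{j+1}=4F(R_j+1)$, so that $R_{j+1}\ge2(R_j+1)$. The $N+1$ intervals $(R_j,R_{j+1}]$, $0\le j\le N$, are disjoint. One of them therefore contains none of the numbers $\|b_J\|$. Fix that $j$.

Assume $\|b_t\|\le R_j+1$. If $\|b_J\|>R_{j+1}$, then $\|b_J-b_t\|\ge\|b_J\|/2$, and so $\|b_J\|\le4\|b_J-b_t\|^2/R_{j+1}$. Every other elemental fit has norm at most $R_j$. By Lemma 1,
$$\|b_{t+1}\|\le\sum_J\pi_J\|b_J\|\le R_j+\frac{4F(R_j+1)}{R_{j+1}}=R_j+1.$$
The ball of radius $R_j+1$ is thus invariant and contains $b_0$. Hence $\sup_t\|b_t\|\le R_N+1$. □

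**Remark 1** (Scope of Theorem 1). The theorem uses no descent property and does not limit the number of outliers. It applies to Welsch, Cauchy and Geman–McClure weights, and the scale may change at every step within a compact subset of $(0,\infty)$. The radius is very large, and no claim is made that it is optimal.

## 4. The Breakdown Point of ATLAS-Ridge

### 4.1. A Guarantee for Every Ridge Constant

The first lemma is standard [6] and is proved here in the form needed.

**Lemma 2.** *Under Assumption 1, there are positive constants $\sigma_-,\sigma_+,R_0$, depending on the original sample, such that any replacement of $m<n/2-p$ observations leaves $\sigma_-\le\hat\sigma\le\sigma_+$ and $\|b_0\|\le R_0$. On these samples, $\hat\sigma$ is continuous in the replaced values.*

**Proof.** By Assumption 1, there is $\delta>0$ such that, for every $b$, at most $p$ clean residuals are smaller than $\delta$ in absolute value. More than $n/2$ residuals are therefore at least $\delta$ in absolute value. Hence $s(b)$ is uniquely defined, continuous in $b$ and the data, and at least $\sigma_-=\delta/a_0$.

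Choose $\sigma_+$ so that $\sum_i\rho_0(y_i/\sigma_+)<1$ on the original sample. Since $m<n/2-1$, it follows that $s(0)\le\sigma_+$.

If $\sum_i\rho_j(r_i(b)/s)\le n/2$ for some $s\le\sigma_+$ and $j\in\{0,1\}$, then more than $p$ clean residuals are smaller than $a_1\sigma_+$ in absolute value. This confines $b$ to a fixed ball. The ball contains $b_0$ and the minimizers of $s(b)$, which gives the remaining claims. □

**Proposition 1.** *Under Assumption 1, the iterates in Equation (3) are bounded uniformly over $t$, over $k\ge0$, and over all replacements with $m<n/2-p$ for which $K$ contains at least $p+1$ clean rows.*

**Proof.** The matrix $S_K$ is nonsingular. For $i\in K$, the inequality $(x_i-\mu_K)(x_i-\mu_K)^\top\preceq|K|S_K$ gives $d_K(x_i)^2\le n$. Consequently
$$\omega_i\ge\omega_0:=\min\{1,(\chi^2_{p,0.975}/n)^{\gamma/2}\}\qquad(i\in K). \tag{7}$$

Let $I$ consist of $p$ clean rows in $K$. There are finitely many possible sets $I$, and their weights have width at least $\sigma_-c_-\omega_0$. Condition (b) of Theorem 1 therefore holds with $L$ and $\ell$ depending only on the original sample.

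Since $u^2e^{-|u|^q}\le1$ for $q\ge2$, condition (a) holds with $B=(\sigma_+c_+)^2$. Lemma 2 bounds the start, and Theorem 1 applies. □

**Theorem 2** (Guarantee). *Under Assumption 1, for any algorithm producing $H$ and any fixed or data-driven $k\ge0$,*
$$\varepsilon_n^*\ge\min\{1/2,\varepsilon_p\}-p/n.$$
*If Step 2 is modified so that $|K|\ge n/2$ on every sample, then $\varepsilon_n^*\ge1/2-p/n$.*

**Proof.** Let $m<n/2-p$. Then $H$ contains more than $p$ clean rows, so $S_H$ is nonsingular and
$$\sum_{i\in H}d_H(x_i)^2=hp. \tag{8}$$
Fewer than $hp/Q$ members of $H$ can lie outside $K$. Thus $K$ contains more than $h(1-p/Q)-m$ clean rows, and this quantity is at least $p$ when $m\le n\varepsilon_p-p$.

Under the modified rule, $K$ contains at least $n/2-m>p$ clean rows. Proposition 1 applies in both cases. □

Explosion of the scatter estimate, which sets in near 1/4, is therefore harmless for breakdown. Two modifications that ensure $|K|\ge n/2$ are to replace $K$ by $K\cup H$, and to calibrate the cutoff by the median distance as in [16]. The resulting value 1/2 is asymptotically the largest possible for a regression equivariant estimator [17].

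### 4.2. Collapse of the Attenuation

Say that a design *collapses at $m$* if some $m$ rows can be replaced by $\eta v_1,\dots,\eta v_m$ so that, for all small $\eta>0$, the set $K$ consists exactly of the replaced rows. Here the $v_j$ are fixed and affinely span $\mathbb R^p$.

**Proposition 2.** *Let the design satisfy Assumption 1 and collapse at some $m\le n/2-p-1$. For Lebesgue-almost every response vector:*

*(i) both $\hat\beta_0$ and $\hat\beta_{\hat k}$ have breakdown point at most $m/n$;*

*(ii) there is $c>0$ such that, for every sufficiently small $k>0$, some replacement of $m$ observations gives $\|\hat\beta_k\|\ge ck^{-1/2}$.*

**Proof.** Choose $u$ with $x_i^\top u\ne0$ for every clean row. For $\tau\in(0,1]$, use the outliers $(\eta v_j,\ \tau v_j^\top u)$. They are fitted exactly by
$$b^*=\tau u/\eta.$$
Constants below may depend on the original sample and on $u$, $\tau$ and the $v_j$, but not on $\eta$, $t$ or $k$.

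*The start interpolates no clean observation.* Fix $\sigma>0$, and call a residual active if its absolute value is below $a_1\sigma$. Consider the vectors $r$ of $n-m$ clean residuals that satisfy $\sum_i\rho_1'(r_i/\sigma)x_i=0$, have at least $p+1$ active entries, and have a zero entry.

Select the zero entry and $p$ other active entries. Given the remaining entries, linear independence determines $\rho_1'(r_i/\sigma)$ for those $p$ entries. This leaves finitely many choices, because $\rho_1'$ is a nonconstant polynomial on the active range. The vectors $r$ therefore form a semialgebraic set of dimension at most $n-m-p-1$.

The clean response vectors $Xb+r$ arising in this way form a set of dimension at most $n-m-1$, which is null. By Fubini's theorem, for almost every $y$, no such representation exists for almost every $\sigma$. Fix such a $y$ that also satisfies Assumption 1, and call these values of $\sigma$ regular.

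At $\eta=0$, the outlier residuals equal $\tau v_j^\top u$ for every $b$, and they are not all zero. Hence $\hat\sigma$ is strictly larger at $\tau=1$ than at $\tau=0$. By continuity, some $\tau\in(0,1]$ makes $\hat\sigma$ regular at $\eta=0$. Fix this $\tau$.

Now let $\eta\to0$. By Equation (1) and Lemma 2, any limit point of $b_0$ solves the clean stationarity equation at the regular scale, with at least $n/2-m\ge p+1$ active clean residuals. None of its clean residuals can vanish. Thus, for some $\delta,C_1>0$ and all small $\eta$, the vector $b=b_0$ satisfies
$$|r_i(b)|\ge\delta\ \text{ for clean }i,\qquad |r_j(b)|\le C_1\ \text{ for the outliers}. \tag{9}$$

*The iteration moves to $b^*$.* Since $\mu_K=O(\eta)$ and $S_K$ is $\eta^2$ times a fixed matrix, every clean row has $\omega_i\le C\eta^\gamma$. The outliers satisfy Equation (7). Whenever $b_t$ satisfies Equation (9), the clean weights are therefore at most $e_\eta=\exp(-c\eta^{-2})$, and the outlier weights are at least a constant $w_0>0$.

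It follows that $X^\top WX\succeq c\eta^2I_p$. From
$$b_{t+1}-b^*=(X^\top WX+kI_p)^{-1}\Bigl\{\sum_{i\text{ clean}}w_i(b_t)\,r_i(b^*)\,x_i-kb^*\Bigr\},$$
one obtains
$$\|b_{t+1}-b^*\|\le C\bigl(e_\eta\eta^{-3}+k\eta^{-2}\|b^*\|\bigr). \tag{10}$$

Choose $\theta\in(0,1/2]$ with $2\theta\|x_i\|\|u\|\le|x_i^\top u|$ for every clean row. After enlarging $C_1$, every $b$ with $\|b-b^*\|\le\theta\|b^*\|$ satisfies Equation (9) for small $\eta$. There is then $\kappa>0$ such that, for $k\le\kappa\eta^2$ and small $\eta$, induction on Equation (10) gives
$$\|b_t-b^*\|\le\theta\|b^*\|\qquad(t\ge1).$$
Taking $k=0$ and $\eta\to0$ proves (i) for $\hat\beta_0$. Taking $\eta=(k/\kappa)^{1/2}$ proves (ii).

*The criterion selects zero.* At $k=0$, the clean observations contribute $O(e_\eta\eta^{-2})$ to Equation (4). By Equation (10), the outliers contribute $O(e_\eta^2\eta^{-4})$. The criterion therefore tends to zero.

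At a positive grid value, comparison with $b=0$ in Equation (3) gives $k\|\hat\beta_k\|^2\le\sum_iy_i^2\le C$. The outlier residuals then converge to $\tau v_j^\top u$, and their reference weights are at least $w_0$. The criterion stays bounded away from zero. Hence $\hat k=0$ for small $\eta$. □

Part (ii) shows that, on such samples, the order $k^{-1/2}$ of the bound in [1] (Proposition 2) cannot be improved.

### 4.3. The Exact Worst-Case Value

**Theorem 3** (Sharpness). *Fix $p$ with $\varepsilon_p<1/2$, and let $H$ be the exact MCD subset. For both $\hat\beta_0$ and $\hat\beta_{\hat k}$,*
$$\lim_{n\to\infty}\ \inf\varepsilon_n^*=\varepsilon_p,$$
*where the infimum is over samples of size $n$ satisfying Assumption 1.*

**Proof.** Theorem 2 gives the lower bound. For the upper bound, fix $\varepsilon\in(\varepsilon_p,1/2)$ and put $m=\lfloor\varepsilon n\rfloor$. For large $n$, $p+1\le m\le n/2-p-1$. Also $p\ge2$, because $\varepsilon_1>1/2$.

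Draw $n$ independent points uniformly from the sphere of radius $\sqrt p$. Keep $h$ of them as inner rows, and multiply the other $n-h$ by a large integer $\Lambda$ to form remote rows. Almost surely the design is in general position for every $\Lambda$. Replace the first $m$ inner rows by $\eta v_j$, with $\eta\le1$.

Any $h$-subset containing a remote row also contains at least $h-m-(n-h)\ge p+1$ clean inner rows. Its covariance has smallest eigenvalue at least $c$ and largest eigenvalue at least $c\Lambda^2$, uniformly in $\eta$. For large $\Lambda$, the MCD subset therefore consists of the $h$ rows that are not remote.

At $\eta=0$, the law of large numbers gives, in probability,
$$\mu_H\to0,\qquad S_H\to(1-4\varepsilon/3)I_p.$$
Thus $d_H(0)\to0$, while uniformly over the clean inner rows
$$d_H(x_i)^2\to\frac{p}{1-4\varepsilon/3}>Q.$$
The inequality is equivalent to $\varepsilon>\varepsilon_p$. The remote rows also exceed the cutoff when $\Lambda$ is large.

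For every large $n$, some realization satisfies these inequalities strictly, and they persist for small $\eta>0$. That design collapses at $m$, so Proposition 2 gives $\varepsilon_n^*\le\varepsilon$ for almost every response vector. Letting $\varepsilon\downarrow\varepsilon_p$ completes the proof. □

Table 1 evaluates Equation (5). In the dimensions simulated in [1], the guarantee exceeds 1/4 even without a penalty. In higher dimension it falls below 1/4. The normal approximation to the chi-squared law gives
$$\varepsilon_p\sim\sqrt{2/p}\,\{0.75\,z_{0.975}+\phi(z_{0.75})\}\approx2.53\,p^{-1/2},$$
where $z_\alpha$ and $\phi$ are the standard normal quantile and density.

**Table 1.** Reweighting cutoff and large-sample breakdown guarantee.

| $p$ | 4 | 8 | 12 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| $Q$ | 16.6 | 22.7 | 28.6 | 39.8 | 78.3 | 138.1 |
| $\min\{1/2,\varepsilon_p\}$ | 0.50 | 0.49 | 0.44 | 0.37 | 0.27 | 0.21 |

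*Note.* The first four columns are the dimensions used in the simulation study of [1].

**Remark 2** (The scatter estimate). In the construction above, $S_K\to0$ as $\eta\to0$. The reweighted MCD with the cutoff in Equation (2) can therefore implode under any contamination fraction above $\varepsilon_p$ and below 1/2. For large $p$, it does not inherit the breakdown point of the raw MCD.

## 5. Gaussian Regressors

The design in Theorem 3 has equal distances and many remote rows. The decay with dimension requires neither feature.

Call $H$ *self-consistent* if it consists of $h$ rows with the smallest values of $d_H$. This holds for the exact MCD and for any fixed point of the concentration step [16]. It therefore holds for the deterministic algorithm [18] used in [1], when that algorithm is run to convergence.

**Theorem 4** (Gaussian rate). *Let the rows be independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite, and let the responses have a joint density given the design. Suppose that $H$ is self-consistent, $p\to\infty$ and $n\ge p^5$. With probability tending to one, both $\hat\beta_0$ and $\hat\beta_{\hat k}$ satisfy*
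$$\frac1{16}\sqrt{\frac{\log p}{p}}\le\varepsilon_n^*\le20\sqrt{\frac{\log p}{p}}.$$

**Proof.** Assumption 1 holds almost surely. The arguments about $K$ below are invariant under nonsingular linear maps, so take $\Sigma=I_p$. Write $G$ for the standard Gaussian measure and put $\zeta=(\log p/p)^{1/2}$.

For a class of sets of Vapnik–Chervonenkis dimension $V$, the frequencies in $N$ independent draws differ uniformly from the probabilities by at most $C(V/N)^{1/2}$, with probability at least $1-e^{-V}$ [19]. Open and closed ellipsoids, together with their intersections with half-spaces, form a class with $V$ of order $p^2$. For $N\ge n/2$, the uniform error on this class is therefore
$$O(p^{-3/2}). \tag{11}$$

*Lower bound.* Put $t=\zeta/16$. Work on the event that Equation (11) holds for the original rows and that $\sum_i\|x_i\|^2\le2np$. Suppose that $m\le tn$ replacements leave at most $p$ clean rows in $K$. Define
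$$E_1=\{d_H^2\le Q\},\qquad E_2=\{d_H^2\le(1+t)^2Q\}.$$
The set $E_1$ contains at most $m+p$ original rows, so $G(E_1)\le2t$.

Let $A$ be the clean part of $H$ and $a=\mu_A$. Since $|A|\ge n/2$, one has $\|a\|^2\le4p$. Since $S_H\succeq(|A|/h)(a-\mu_H)(a-\mu_H)^\top$, one has $d_H(a)^2\le2$.

Put $\lambda=1/(1+2t)$. By convexity of $d_H$, and because $Q\ge8$, the map $x\mapsto\lambda x+(1-\lambda)a$ sends $E_2$ into $E_1$. It sends $G$ to $N((1-\lambda)a,\lambda^2I_p)$, whose likelihood ratio with respect to $G$ has second moment
$$\{1-(1-\lambda^2)^2\}^{-p/2}\exp\Bigl\{\frac{(1-\lambda)^2\|a\|^2}{2-\lambda^2}\Bigr\}\le e^{32pt^2}=p^{1/8}.$$
The Cauchy–Schwarz inequality gives $G(E_2)^2\le2tp^{1/8}\to0$. By Equation (11), only $o(n)$ clean rows lie in $E_2$. Equation (8) now yields
$$hp\ge Q(h-m-p)+2tQ\{h-m-o(n)\}.$$
Since $Q>p$, this forces $m+p\ge(3/2-o(1))\,tn$, a contradiction. Thus $K$ contains at least $p+1$ clean rows, and Proposition 1 gives the lower bound.

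*Upper bound.* Replace the first $\lfloor19\zeta n\rfloor$ rows by points $\eta v_j$. Do the same with every other row for which $|\|x_i\|-\sqrt p|>4\sqrt{\log p}$. By Gaussian concentration [19], each row has this property with probability at most $p^{-4}$. With probability tending to one, there are at most $np^{-3}$ such rows. Hence $m\le20\zeta n$, and Equation (11) still holds for the clean rows, all of which have norm at most $2\sqrt p$.

Let $H$ be any self-consistent subset, with clean part $A$. There is a closed ellipsoid $E$ that contains the rows of $H$ and has no other row in its interior. Since $|A|\ge h-m$, Equation (11) gives $G(E)\ge0.7$.

Every half-space containing $E$ then has Gaussian measure at least $0.7$. The interior of $E$ consequently contains the ball of radius $1/2$ about the origin. For small $\eta$, all replaced rows belong to $H$.

The measure $G$ conditioned on a convex set has covariance at most $I_p$, by the Brascamp–Lieb inequality [20]. Conditioned on $E$, its mean has norm at most $(2\pi)^{-1/2}/0.7<0.58$.

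For a unit vector $v$, apply Equation (11) to the sets $E\cap\{\pm v^\top x>s\}$ and their open counterparts, and integrate over $0\le s\le2\sqrt p$. The Gaussian tail beyond this range is negligible. The first two moments of $v^\top x$ over $A$ thus differ from the conditional Gaussian moments by $O(p^{-1/2})$, uniformly in $v$ and $E$. Therefore
$$\|\mu_A\|\le0.6,\qquad S_A\preceq\{1+O(p^{-1/2})\}I_p.$$

Put $f=m/h$, so that $f\to0$ and $f\ge24\zeta$ for large $p$. Evaluating the same subset at $\eta=0$ gives $\mu_H=(1-f)\mu_A$ and
$$S_H=(1-f)S_A+f(1-f)\mu_A\mu_A^\top\preceq(1-f/2)I_p.$$
Every clean row therefore satisfies
$$d_H(x_i)^2\ge\frac{(\sqrt p-5\sqrt{\log p})^2}{1-f/2}\ge p(1-10\zeta)(1+12\zeta)>Q,$$
because $Q=p+O(\sqrt p)$. On the other hand, $S_H\succeq f(1-f)\mu_A\mu_A^\top$ gives $d_H(0)^2\le1/f<Q$.

There are finitely many subsets, so these strict inequalities persist for all small $\eta>0$. The design collapses at $m$, and Proposition 2 gives the upper bound. □

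**Remark 3** (Scope of Theorem 4). The result is uniform in $\Sigma$, so it does not depend on the degree of multicollinearity. The constants have not been optimized, and the upper bound is informative only for very large $p$.

## 6. Conclusions

For samples in general position, the breakdown guarantee of ATLAS-Ridge extends to a vanishing penalty, with large-sample value $\min\{1/2,\varepsilon_p\}$ in place of 1/4. With the exact MCD, this value cannot be improved whenever it is below 1/2. For Gaussian regressors in the regime of Theorem 4, the breakdown point tends to zero at the rate $(\log p/p)^{1/2}$. The loss comes from observations placed near the center of the design, which cause the reweighting step to discard every clean row. Retaining $K\cup H$ prevents this and gives a guarantee of $1/2-p/n$.

Two limitations apply. The negative results concern the cutoff in Equation (2), and the statements about $\hat k$ also use the reference weights in Equation (4). In addition, Theorem 1 establishes boundedness without giving a useful numerical bound on the bias. Determining the maximum bias of the modified estimator remains open.
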